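# On the Minimal Gain and the Worst-Case Slowdown of Anti-Windup Gradient Flows on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuously differentiable, possibly non-convex cost with compact sublevel sets on a closed convex set. Hauswirth, Dörfler and Teel proved that the projected trajectories of the anti-windup gradient flow approach the critical points for every constant gain $1/K$. We determine the limits of this result in two directions. First, we characterize the bounded time-varying gains that preserve it for all such problems. A non-increasing gain does so if and only if it is bounded away from zero. It guarantees at least one critical limit point if and only if it is not square integrable. Second, we compare the constant-gain loop, started at a feasible point, with the projected gradient flow that it approximates. For $L$-Lipschitz gradients in dimension $n$, the worst-case time to reach a small criticality residual grows by a factor of order exactly $(1+KL)^{\min\{n-1,2\}}$ in the high-accuracy limit. For merely continuous gradients and $n\ge3$, the residual can decay arbitrarily slowly at any given gain.

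## I. Introduction

A saturated integrator remembers how hard it has been pushed against a constraint, and it releases the constraint only after this memory has been discharged. If the integrator is driven by a gradient, the saturated signal can therefore ignore a feasible descent direction for some time. Anti-windup compensation shortens this delay.

Hauswirth, Dörfler and Teel [1], [2] use such loops to optimize physical systems with input saturation. On convex sets, they show that an arbitrarily weak constant compensation suffices for convergence to critical points [1, Th. 3]. Their proof uses an invariance principle and gives no rate. We ask whether still less compensation suffices, and how much time the remaining windup can cost.

### A. Simplified Problem Formulation

Let $\mathcal C\subset\mathbb R^n$ be closed and convex, with Euclidean projection $P_{\mathcal C}$. To minimize a function $\Phi$ over $\mathcal C$, consider

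$$\dot x=-\nabla\Phi(\bar x)-\gamma(t)\,(x-\bar x),\qquad \bar x:=P_{\mathcal C}(x).\tag{1}$$

The system of [1] has $\gamma\equiv1/K$. As $K\to0^+$, it approximates the projected gradient flow [2].

Take, for instance, $\gamma(t)=(1+t)^{-a}$ with $a\ge0$. For $a\le1$ we have $\int_0^\infty\gamma=\infty$, so the loop eventually forgets any past windup. One might expect this to be enough. We show instead that convergence to the critical set on all problems requires $a=0$. For $0<a\le1/2$, some limit point of $\bar x$ is always critical, but others need not be. For $a>1/2$, there may be no critical limit point.

### B. Contributions

Throughout, $\mathcal C$ is convex and $\Phi$ is $C^1$ with compact sublevel sets on $\mathcal C$.

1. For every bounded measurable gain $\gamma\ge0$, we give a necessary and sufficient condition for convergence to the critical set on all problems. We give a second such condition for the existence of a critical limit point (Theorem 1).
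2. For constant gains, Lipschitz gradients and feasible initial states, we determine the worst-case high-accuracy slowdown in each dimension, up to absolute constants. For $n\ge3$, the ratio of our bounds is at most $2$ and tends to $1$ as $KL\to\infty$ (Theorem 2).
3. For $n\ge3$ and $\nu$-Hölder gradients, the worst-case time to reach residual $\epsilon$ has order $\epsilon^{-2/\nu}$. For general $C^1$ costs there is no rate (Theorem 3). In contrast, the projected gradient flow needs time $O(\epsilon^{-2})$ for every $C^1$ cost.

### C. Solution Approach & Related Work

We view $x-\bar x$ as a weighted sum of past gradients. A change of time turns the normalized weights into a fixed exponential kernel, whatever the gain. To remain non-critical, $\bar x$ must then travel a fixed distance in each sufficiently long window of the new time. This motion consumes cost, which yields the positive results. For the examples, we prescribe a trajectory and fit a cost to it.

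The closest earlier lower bound concerns $\gamma\equiv0$, where (1) is continuous-time follow-the-regularized-leader. Anagnostides, Panageas, Patris and Sandholm [3] construct a $C^\infty$ cost on a box for which that flow never approaches criticality. The device of hiding oscillating partial derivatives in saturated coordinates appears in their work, and we use it too. Their gradient trajectory slows down exponentially from one oscillation to the next. To reach the exact threshold, we must realize much more slowly decaying speeds, up to the limit of square integrability, inside a bounded set. We do so by Whitney extension, which gives a Lipschitz gradient rather than a $C^\infty$ cost. The spiral in Lemma 6 is a variant of a classical example [4].

For constant gain, the vector field in (1) is the negative of Robinson's normal map. An upper bound of order $1+K^2L^2$ on the slowdown is implicit in the merit-function analysis of Ouyang and Milzarek [5] and of Qiu, Jiang and Milzarek [6, Prop. 2.5]. Theorem 2 shows that this order is attained for $n\ge3$ but not for $n\le2$, and it identifies the leading constant for $n\ge3$.

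### D. Organization

Section II collects background, and Section III studies the memory of the loop. Section IV states the results, which are proved in Sections V and VI. Section VII lists what remains open.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $|J|$ for the Lebesgue measure of $J\subset\mathbb R$. The tangent and normal cones of $\mathcal C$ at $p$ are $T_p\mathcal C$ and $N_p\mathcal C$. A *box* is a product of compact intervals. We fix a non-decreasing $\sigma\in C^\infty(\mathbb R)$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.

### B. Criticality & Descent

A *problem* consists of a non-empty closed convex set $\mathcal C\subset\mathbb R^n$ and a function $\Phi$ that is $C^1$ near $\mathcal C$ and has compact sublevel sets on $\mathcal C$. The *residual* at $p\in\mathcal C$ is

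$$\chi(p):=\operatorname{dist}(-\nabla\Phi(p),N_p\mathcal C)=\max_{v\in T_p\mathcal C\cap\mathbb B}\langle-\nabla\Phi(p),v\rangle .$$

The point $p$ is *critical* if $\chi(p)=0$. Since the normal cone map has closed graph, $\chi$ is lower semicontinuous.

A *schedule* is a measurable function $\gamma:[0,\infty)\to[0,\bar\gamma]$ with $\bar\gamma<\infty$. Solutions of (1) are understood in the sense of Carathéodory. Along a solution we write

$$w:=x-\bar x\in N_{\bar x}\mathcal C,\qquad g:=\nabla\Phi(\bar x).$$

The following descent property is from [1], and its proof does not depend on the gain.

**Lemma 1.** *Along every solution of (1), for almost all $t$,*

$$\langle w,\dot{\bar x}\rangle=0,\qquad -\tfrac{d}{dt}\Phi(\bar x)=\langle\dot x,\dot{\bar x}\rangle\ge\|\dot{\bar x}\|^2.$$

*Every solution extends to $[0,\infty)$, $\bar x$ stays in a compact set, and $\int_0^\infty\|\dot{\bar x}\|^2\le\Phi(\bar x(0))-\min_{\mathcal C}\Phi$.*

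*Proof.* Since $P_{\mathcal C}$ is Lipschitz, $\bar x$ is absolutely continuous. The function $s\mapsto\langle w(t),\bar x(s)\rangle$ is maximal at $s=t$, which gives the first identity. The second identity then follows from (1), and the inequality from firm nonexpansiveness of $P_{\mathcal C}$. Hence $\bar x$ stays in a sublevel set. Therefore $\|\dot x\|$ grows at most linearly in $\|x\|$, which excludes finite escape times. ∎

### C. Whitney Extension

We use the following case of Whitney's extension theorem [7, Ch. VI].

**Proposition 1.** *Let $\mathcal A\subset\mathbb R^n$ be bounded. Suppose that $F:\mathcal A\to\mathbb R$ and $G:\mathcal A\to\mathbb R^n$ satisfy, for some $c$ and all $p,q\in\mathcal A$,*

$$\|G(q)-G(p)\|\le c\|q-p\|,\qquad |F(q)-F(p)-\langle G(p),q-p\rangle|\le c\|q-p\|^2.\tag{2}$$

*Then some $\Phi\in C^1(\mathbb R^n)$ with Lipschitz gradient satisfies $\Phi=F$ and $\nabla\Phi=G$ on $\mathcal A$.*

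## III. The Memory of the Anti-Windup Loop

Given a schedule, define

$$E(t,s):=e^{-\int_s^t\gamma},\qquad m(t):=\int_0^tE(t,s)\,ds,\qquad \tau(t):=\int_1^t\frac{ds}{m(s)} .$$

We call $m$ the *memory*. It solves $\dot m=1-\gamma m$ with $m(0)=0$. For $\gamma\equiv1/K$ it equals $K(1-e^{-t/K})$. For $t\ge1$ we have $e^{-\bar\gamma}\le m(t)\le t$, so $\tau(t)\to\infty$. Comparing logarithmic derivatives in $t$ gives, for $0<s\le t$,

$$\frac{E(t,s)\,m(s)}{m(t)}=e^{\tau(s)-\tau(t)},\qquad\text{and hence}\qquad m(t)\le e^{\tau(t)-\tau(s)}m(s).\tag{3}$$

### A. Non-critical Trajectories Must Move

**Lemma 2.** *Every solution satisfies, for $t>0$,*

$$\chi(\bar x(t))\le\frac{E(t,0)}{m(t)}\|w(0)\|+\int_0^t\frac{E(t,s)}{m(t)}\Big(\|g(t)-g(s)\|+\|\dot{\bar x}(s)\|\Big)ds.\tag{4}$$

*Proof.* From $\dot w=-\gamma w-g-\dot{\bar x}$ we obtain

$$w(t)=E(t,0)w(0)-\int_0^tE(t,s)\big(g(s)+\dot{\bar x}(s)\big)ds.$$

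Since $w(t)/m(t)$ is a normal vector, $\chi(\bar x(t))\le\|g(t)+w(t)/m(t)\|$. ∎

**Lemma 3.** *Given a solution and $\epsilon>0$, there are $W,\delta>0$ with the following property. If $t$ is large enough, $\chi(\bar x(t))\ge\epsilon$, and $\tau(t')=\tau(t)-W$, then*

$$\int_{t'}^t\|\dot{\bar x}\|^2\ge\frac{\delta^2}{t-t'} .$$

*Proof.* The kernel $E(t,\cdot)/m(t)$ is a probability density on $[0,t]$. It is bounded by $e^{\bar\gamma}$ for $t\ge1$, and by (3) it tends to zero pointwise as $t\to\infty$. Thus the first term of (4) tends to zero. So does the term containing $\dot{\bar x}$, by Jensen's inequality, Lemma 1 and dominated convergence.

By (3), the kernel has mass $e^{-W}$ on $[0,t']$. Choose $W$ with $2e^{-W}\sup\|g\|\le\epsilon/4$. Choose $\delta$ such that, on the compact set containing $\bar x$, the gradient changes by at most $\epsilon/4$ over distances up to $\delta$.

If $\int_{t'}^t\|\dot{\bar x}\|\le\delta$ and $t$ is large, then (4) gives $\chi(\bar x(t))\le3\epsilon/4$. So this length exceeds $\delta$, and the Cauchy–Schwarz inequality yields the claim. ∎

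### B. Trajectories on a Face of a Box

**Lemma 4.** *Let $\mathcal C=\mathcal Y\times[0,1]^k$ be a box with coordinates $(y,z)$. Suppose that absolutely continuous curves $y(t)\in\mathcal Y$ and $u(t)\in[0,\infty)^k$ satisfy $u(0)=0$ and, almost everywhere,*

$$\nabla\Phi(y,0)=(-\dot y,\ \dot u+\gamma u).$$

*Then $x=(y,-u)$ solves (1), with $x(0)\in\mathcal C$ and $\bar x=(y,0)$. Moreover, $\chi\ge\max_i(-\partial_{z_i}\Phi)$ on $\mathcal Y\times\{0\}$.*

*Proof.* Substitute $x$ into (1). The last claim holds because each positive $z_i$-direction lies in the tangent cone. ∎

To keep one partial derivative negative at all times, we use two saturated coordinates with the profiles

$$\beta_\pm(s):=\sigma(s)\,(6\pm4\sin2\pi s+\sin4\pi s)\ge0,\qquad b_\pm:=\beta_\pm+\beta_\pm' .$$

They vanish for $s\le0$ and are $1$-periodic for $s\ge1$. With $h:=|\cos2\pi s|$,

$$\min\{b_+(s),b_-(s)\}\le11+2\pi(4h^2-4h-2)\le11-4\pi<-1\qquad(s\ge1).\tag{5}$$

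## IV. Problem Formulation & Main Results

In our first result, the schedule is fixed and must work for all problems in all dimensions.

**Theorem 1.** *Let $\gamma$ be a schedule with memory $m$.*

*(a) If $m$ is bounded, then $\chi(\bar x(t))\to0$ for every problem and every solution. In particular, $\bar x$ converges to the set of critical points.*

*If $m$ is unbounded, there are a $C^\infty$ cost on a box in $\mathbb R^3$ and a solution with $x(0)\in\mathcal C$ for which $\bar x$ has a non-critical limit point.*

*(b) If $\int_1^\infty m^{-2}\,dt=\infty$, then $\liminf_{t\to\infty}\chi(\bar x(t))=0$ for every problem and every solution. In particular, $\bar x$ has a critical limit point.*

*If this integral is finite, there are a cost with Lipschitz gradient on a box in $\mathbb R^{10}$ and a solution with $x(0)\in\mathcal C$ for which $\bar x$ has no critical limit point.*

**Remark 1.** The memory is bounded exactly when the gain is *persistently exciting*, meaning that $\inf_t\int_t^{t+T}\gamma>0$ for some $T$. Indeed, this condition makes $E(t,s)$ decay exponentially in $t-s$. Conversely, $m(t+T)\ge TE(t+T,t)$, and we can take $T=2\sup m$.

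For non-increasing $\gamma$, the two conditions of Theorem 1 become

$$\text{(a)}\quad\inf_t\gamma(t)>0,\qquad\qquad\text{(b)}\quad\int_0^\infty\gamma^2\,dt=\infty .$$

For (b), monotonicity gives $\gamma\le1/m$. In the other direction, $\frac d{dt}m^{-1}=\gamma/m-m^{-2}\le\frac12(\gamma^2-m^{-2})$, so $\int_1^\infty m^{-2}\le2/m(1)+\int_1^\infty\gamma^2$. ∎

Now let $\gamma\equiv1/K$, and fix $K,L,\Delta>0$ and $\nu\in(0,1]$. For a solution, set

$$T_\epsilon:=\inf\{t\ge0:\chi(\bar x(t))\le\epsilon\}.$$

Let $T_{n,\nu}(\epsilon)$ be the supremum of $T_\epsilon$ over all problems in $\mathbb R^n$ and all solutions such that

$$x(0)\in\mathcal C,\qquad\Phi(x(0))-\min_{\mathcal C}\Phi\le\Delta,\qquad\|\nabla\Phi(p)-\nabla\Phi(q)\|\le L\|p-q\|^\nu\ \text{ on }\mathcal C.$$

The projected gradient flow $\dot p=P_{T_p\mathcal C}(-\nabla\Phi(p))$ satisfies $-\frac d{dt}\Phi(p)=\chi(p)^2$. It therefore reaches residual $\epsilon$ within time $\Delta/\epsilon^2$, and linear costs on an interval show that this bound is sharp. We measure the slowdown of (1) by

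$$\underline R_n:=\liminf_{\epsilon\to0^+}\frac{T_{n,1}(\epsilon)}{\Delta/\epsilon^2},\qquad\overline R_n:=\limsup_{\epsilon\to0^+}\frac{T_{n,1}(\epsilon)}{\Delta/\epsilon^2}.$$

**Theorem 2.** *For all $K,L,\Delta>0$, we have $\underline R_1=\overline R_1=1$ and*

$$1+KL\le\underline R_2\le\overline R_2\le24(1+KL),$$

$$1+K^2L^2\le\underline R_n\le\overline R_n\le(1+KL)^2\qquad(n\ge3).$$

Without a Lipschitz gradient, the loss is no longer a constant factor.

**Theorem 3.** *Let $\gamma\equiv1/K$ with $K>0$.*

*(a) There is an absolute constant $c_1$ such that, for $n\ge3$, $\nu\in(0,1)$ and all sufficiently small $\epsilon$,*

$$\tfrac12K^2\Delta\Big(\frac L{c_1\epsilon}\Big)^{2/\nu}\le T_{n,\nu}(\epsilon)\le K+K^2\Delta\Big(\frac{2L}\epsilon\Big)^{2/\nu}.$$

*(b) Let $r:[0,\infty)\to(0,\infty)$ be non-increasing with limit zero. There are a box in $\mathbb R^3$ and a $C^1$ cost, depending on $K$ and $r$, such that the solution from some $x(0)\in\mathcal C$ is unique and satisfies $\chi(\bar x(t))\ge r(t)$ for all $t\ge0$.*

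## V. Proof of Theorem 1

### A. Sufficiency

Suppose that $m$ is bounded. Then the intervals in Lemma 3 have length at most $W\sup m$. If $\chi(\bar x(t))\ge\epsilon$ at arbitrarily late times, the tails of $\int\|\dot{\bar x}\|^2$ are bounded away from zero. This contradicts Lemma 1.

For (b), suppose that $\chi(\bar x(t))\ge\epsilon$ for all large $t$. Let $J_j:=\tau^{-1}([jW,(j+1)W])$. Lemmas 1 and 3 give $\sum_j1/|J_j|<\infty$. By (3),

$$|J_j|\le W\max_{J_j}m\le We^{2W}\min_{J_{j-1}}m .$$

Consequently,

$$\int_{J_{j-1}}m^{-2}\,dt\le\frac W{\min_{J_{j-1}}m}\le\frac{W^2e^{2W}}{|J_j|},$$

and so $\int_1^\infty m^{-2}<\infty$.

In both parts, the statements on limit points follow from compactness and lower semicontinuity of $\chi$.

### B. Necessity in (b)

We construct a gradient trajectory that makes one turn per unit of $\tau$. With a Lipschitz gradient, the distance between two turns must be at least of the order of the square root of their cost difference. The next lemma provides room for this in a bounded set.

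**Lemma 5.** *There are a map $Q:[0,1)\to[0,1]^3$ and a constant $c$ with $|a-a'|\le c\|Q(a)-Q(a')\|^2$ for all $a,a'$.*

*Proof.* Fix a base-eight expansion of each $a$, and write its $k$th digit as a vector $d_k\in\{0,1\}^3$. Put $\kappa:=8^{-1/2}<1/2$ and $Q(a):=\sum_{k\ge1}\kappa^kd_k$. If $a$ and $a'$ first differ in digit $k$, then $|a-a'|\le8\kappa^{2k}$, while $\|Q(a)-Q(a')\|\ge\kappa^k\big(1-\frac\kappa{1-\kappa}\big)$. ∎

Assume that $\int_1^\infty m^{-2}<\infty$. Below, $c$ denotes constants that depend only on $\gamma$.

*The speed.* Define $v(\tau(t)):=1/m(t)$ for $t\ge1$, and $v(s):=v(0)$ for $s<0$. Then $v$ is positive and bounded. It is Lipschitz, because $v'=\gamma-v$ almost everywhere on $s>0$, with $\gamma$ evaluated at $\tau^{-1}(s)$. By the assumption and by (3),

$$\int_0^\infty v\,ds=\int_1^\infty m^{-2}\,dt<\infty,\qquad v(s)\le e^hv(s+h)\quad(h\ge0).\tag{6}$$

*The curve.* Put $s_0:=-v(0)$. Apply Lemma 5 to a fixed multiple of the tail integrals $\int_{j+2}^\infty v$. This gives points $q_j\in[0,1]^3$, indexed by the integers $j\ge s_0-2$, with

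$$\int_{i+2}^{j+2}v\le c\|q_i-q_j\|^2\qquad(i<j).\tag{7}$$

For $s\in[j,j+1]$, let $\xi(s):=q_j+\sigma(4(s-j)-3)(q_{j+1}-q_j)$. Thus $\xi=q_j$ on $[j,j+\frac34]$. Define

$$Y(s):=\big(\cos2\pi s,\ \sin2\pi s,\ \xi(s),\ \xi(s-\tfrac12)\big)\in\mathbb R^8,\qquad s\ge s_0 .$$

The curve $Y$ and its first two derivatives are bounded. At the point $(Y(s),0)\in\mathbb R^{10}$ we prescribe the value and the gradient

$$F(s):=\int_s^\infty v\|Y'\|^2,\qquad G(s):=\big(-v(s)Y'(s),\ b_+(s),\ b_-(s)\big).$$

**Proposition 2.** *The curve $Y$ is injective, and these data satisfy (2).*

*Proof.* Let $s<s'$ and $d:=\|Y(s')-Y(s)\|$. The first two coordinates give

$$d\ge4\operatorname{dist}(s'-s,\mathbb Z).\tag{8}$$

If $s'-s\le\frac12$, then $s'-s\le d/4$. Since $G$ is Lipschitz in $s$ and $F'=\langle G,(Y',0)\rangle$, both inequalities in (2) follow, with either point as base point.

Now let $s'-s>\frac12$, and put $I:=\int_s^{s'}v>0$. We claim that

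$$I\le cd^2 .\tag{9}$$

If $\operatorname{dist}(s'-s,\mathbb Z)\ge\frac14$, then $d\ge1$, and (9) holds because $I$ is bounded.

Otherwise $s'=s+k+h$ with an integer $k\ge1$ and $|h|<\frac14$. The two copies of $\xi$ in $Y$ move only on $(\frac34,1)+\mathbb Z$ and on $(\frac14,\frac12)+\mathbb Z$, respectively. These sets are at distance $\frac14$, so the interval between $s$ and $s+h$ misses one of them. The corresponding copy equals some $q_j$ at $s$ and $q_{j+k}$ at $s'$, where $[s,s']\subset[j,j+k+2]$. By (6) and (7),

$$I\le\int_j^{j+k+2}v\le(1+e+e^2)\int_{j+2}^{j+k+2}v\le c\|q_j-q_{j+k}\|^2\le cd^2 .$$

This proves (9), and with it injectivity.

Let $\Lambda$ bound both $v$ and its Lipschitz constant. Then $v\ge v(s)/2$ on a subinterval of $[s,s']$ of length $v(s)/(2\Lambda)$. Hence $v(s)^2\le cI$, and likewise $v(s')^2\le cI$. By (9), $v(s)+v(s')\le cd$.

It follows that $|F(s')-F(s)|\le cI\le cd^2$. The inner product in (2) is also at most $cd^2$ in absolute value, since the last two coordinates of the displacement vanish. The first eight components of $G(s')-G(s)$ are bounded by $cd$.

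It remains to bound $b_\pm(s')-b_\pm(s)$. For $s\ge1$, periodicity and (8) give the bound $cd$. For $s<1$, we have $I\ge\frac12\min_{[s_0,3/2]}v$. Then $d$ is bounded below by (9), and boundedness of $b_\pm$ suffices. ∎

Let $\Phi$ be the extension given by Proposition 1, and let $\mathcal C:=[-2,2]^8\times[0,1]^2$. Set $s(t):=(t-1)v(0)$ for $t\le1$ and $s(t):=\tau(t)$ for $t\ge1$, so that $\dot s=v(s)$. Define

$$y(t):=Y(s(t)),\qquad u_\pm(t):=m(t)\,\beta_\pm(s(t))\ge0 .$$

Then $\dot y=v(s)Y'(s)$. Moreover, $\dot u_\pm+\gamma u_\pm=b_\pm(s)$. For $t\le1$ both sides vanish, and for $t\ge1$ this follows from $\dot m=1-\gamma m$ and $m\dot s=1$.

By Lemma 4, $(y,-u)$ solves (1). By (5) and continuity of $\nabla\Phi$, every limit point of $\bar x=(y,0)$ has $\min_\pm\partial_{z_\pm}\Phi\le-1$. Hence none is critical. ∎

### C. Necessity in (a)

Here the trajectory waits until the memory is long, and then makes a short excursion through a non-critical region.

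**Lemma 6.** *Let $V:(0,\infty)\to(0,\infty)$ be smooth, with $V$ and all its derivatives $O(e^{-\theta})$ as $\theta\to\infty$. There is $\phi\in C^\infty(\mathbb R^2)$ such that $y=e^{1/\theta}(\cos\theta,\sin\theta)$ solves $\dot y=-\nabla\phi(y)$ whenever $\dot\theta=V(\theta)$.*

*Proof.* In the coordinates $y=e^\rho(\cos\theta,\sin\theta)$, a gradient flow reads $(\dot\rho,\dot\theta)=-e^{-2\rho}(\phi_\rho,\phi_\theta)$. Put $A(\rho):=e^{2\rho}V(1/\rho)$. Let $\phi:=0$ on the unit disc, and

$$\phi:=\int_0^\rho A(r)(r^2+r^{-2})\,dr-A(\rho)\sin(\theta-1/\rho)\qquad(\rho>0).$$

All derivatives tend to zero as $\rho\to0^+$, so $\phi$ is smooth. On the curve $\rho=1/\theta$ we have $\phi_\theta=-A$ and $\phi_\rho=\rho^2A$. Thus $\dot\theta=V(\theta)$ and $\dot\rho=-\rho^2\dot\theta$, as required. ∎

Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac\pi3,\frac\pi3)$, and equal to $1$ near zero. For any numbers $\kappa_j\in[0,1)$, Lemma 6 applies to

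$$V(\theta):=e^{-\theta}\Big(1-\sum_{j\ge1}\kappa_j\,\psi(\theta-2\pi j)\Big).$$

Start at $\theta(0)=5\pi/3$, and let $t_j$ be the time at which $\theta=2\pi j-\pi/3$. The interval $[t_j,t_{j+1}]$ has two phases. During the first, $|\theta-2\pi j|\le\pi/3$ and $y_1\ge\frac12$. During the second, $y_1\ge-2$. The duration $D_j$ of the second phase does not depend on the $\kappa_i$.

The duration of the first phase depends continuously on $\kappa_j$ and tends to infinity as $\kappa_j\to1$. Since $m$ is unbounded, we can choose $\kappa_1,\kappa_2,\dots$ successively so that

$$m(t_{j+1})\ge t_j+6D_j .$$

We claim that $u(t):=\int_0^tE(t,s)y_1(s)\,ds$ is non-negative. We have $u(t_1)=u(0)=0$. If $u(t_j)\ge0$, then $u\ge0$ during the first phase. During the second, $E\le1$ and $\dot m\le1$ give

$$u(t)\ge\tfrac12\big(m(t)-t_j\big)-\tfrac52D_j\ge\tfrac12\big(m(t_{j+1})-t_j-6D_j\big)\ge0 .$$

The claim follows by induction.

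Lemma 4 now applies to $\Phi(y,z):=\phi(y)+zy_1$ on $[-2,2]^2\times[0,1]$. Since $\theta(t)\to\infty$, the point $(-1,0,0)$ is a limit point of $\bar x$. It is not critical, because $\partial_z\Phi=-1$ there. This completes the proof of Theorem 1. ∎

## VI. Proofs of Theorems 2 and 3

In this section $\gamma\equiv1/K$ and $w(0)=0$. We call $\Phi(x(0))-\min_{\mathcal C}\Phi$ the *gap*. Examples pass to higher dimensions on replacing $\mathcal C$ by $\mathcal C\times\{0\}$.

### A. Upper Bounds in Every Dimension

Let $\ell(t):=\int_0^te^{-(t-s)/K}\|\dot{\bar x}(s)\|\,ds$. Young's convolution inequality and Lemma 1 give $\int_0^\infty\ell^2\le K^2\Delta$. By Fubini's theorem and since $m$ is increasing,

$$\int_0^t\frac{E(t,s)}{m(t)}\|\bar x(t)-\bar x(s)\|\,ds\le\int_0^tE(t,s)\frac{m(s)}{m(t)}\|\dot{\bar x}(s)\|\,ds\le\ell(t).$$

Thus (4) and Jensen's inequality yield

$$\chi(\bar x)\le L\ell^\nu+\ell/m .\tag{10}$$

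For $\nu=1$, this implies $(1-e^{-t/K})\chi(\bar x)\le(L+1/K)\ell$. Squaring and integrating gives

$$T_\epsilon\le2K+(1+KL)^2\Delta/\epsilon^2 .$$

For $\nu<1$ and $K\le t<T_\epsilon$, we have $m\ge K/2$. Then (10) forces $\ell\ge\min\{(\epsilon/2L)^{1/\nu},K\epsilon/4\}$. The first entry is the smaller one for small $\epsilon$, and the upper bound of Theorem 3(a) follows.

### B. Dimensions One and Two

Let $n=1$. On a maximal interval where $w\ne0$, the point $\bar x$ is a fixed endpoint of $\mathcal C$ and $w$ starts from zero. Hence $w$ is a positive multiple of $-g$, and $\bar x$ is critical. Before $T_\epsilon$ we therefore have $w=0$ and $|\dot{\bar x}|=|g|>\epsilon$. This gives $T_\epsilon\le\Delta/\epsilon^2$. The cost $-ap$ on $[0,\Delta/a]$, with $x(0)=0$ and $a\downarrow\epsilon$, shows that the bound is sharp.

In the plane, the trajectory can move at little cost only while the gradient discharges the windup. The next proof shows that such phases cannot be too long or too frequent.

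**Proposition 3.** *We have $T_{2,1}(\epsilon)\le K+24(1+KL)\Delta/\epsilon^2$.*

*Proof.* Work on $[0,T]$ with $T<T_\epsilon$. Put $f:=-g$ and $B:=(1+KL)\Delta/\epsilon^2$. Where $w\neq0$, let $\eta:=w/\|w\|$, let $\eta^\perp$ be its rotation by a right angle, and write $f=\lambda\eta+\mu\eta^\perp$. By Lemma 1, $\dot{\bar x}=q\eta^\perp$ with $-\frac d{dt}\Phi(\bar x)=\mu q\ge q^2$. From $\dot w=f-w/K-\dot{\bar x}$ we obtain

$$\tfrac d{dt}\|w\|=\lambda-\frac{\|w\|}K,\qquad\dot\lambda=\langle\dot f,\eta\rangle+\frac{\mu(\mu-q)}{\|w\|}\ge-L\|\dot{\bar x}\| .\tag{11}$$

Define the relatively open sets of times

$$A:=\{w\ne0,\ \lambda<-\epsilon/2\}\subset A':=\{w\ne0,\ \lambda<-\epsilon/4\}.$$

*Step 1: Length outside $A$.* Outside $A$, if $w\ne0$, then $\epsilon<\chi(\bar x)\le|\mu|+\max\{-\lambda,0\}$ gives $|\mu|\ge\epsilon/2$. Almost everywhere on $\{w=0\}$ we have $\dot{\bar x}=f$ and $\|f\|>\epsilon$. In both cases $-\frac d{dt}\Phi(\bar x)\ge\frac\epsilon2\|\dot{\bar x}\|$. Hence

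$$\int_{[0,T]\setminus A}\|\dot{\bar x}\|\le2\Delta/\epsilon .\tag{12}$$

*Step 2: Misalignment.* Consider the Lipschitz function $U:=\min_{\theta\in[0,1]}\|w-K\theta f\|$, which vanishes at $t=0$. Let $\theta$ be a minimizer at a time $t$ where $w$, $f$, $\bar x$ and $U$ are differentiable. For small $h>0$, the number $\theta_h:=\theta+h(1-\theta)/K$ lies in $[0,1]$, and

$$w(t+h)-K\theta_hf(t+h)=\big(1-\tfrac hK\big)(w-K\theta f)-h\big(\dot{\bar x}+K\theta\dot f\big)+o(h).$$

Thus $\dot U\le-U/K+(1+KL)\|\dot{\bar x}\|$ almost everywhere.

On $A'$ we have $\langle w,f\rangle<0$, so $U=\|w\|$, and (11) gives $\dot U\le-U/K-\epsilon/4$. Use this bound on $A'$ and the previous one elsewhere. Integration and (12) give

$$\frac1K\int_0^TU+\frac\epsilon4|A'|\le2\epsilon B .\tag{13}$$

*Step 3: Times shortly after $A$.* On a component of $A'$, $\|w\|$ decreases. At its left endpoint we therefore have $w\ne0$ and $\lambda=-\epsilon/4$. If the component meets $A$, then by (11) it contains a path length of at least $\epsilon/(4L)$ outside $A$. By (12), there are at most $8L\Delta/\epsilon^2$ such components.

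Prolong each of them by $K$. By (13), the times $t\in[K,T]$ for which $[t-K,t]$ meets $A$ have measure at most

$$|A'|+8KL\Delta/\epsilon^2\le16B.$$

*Step 4: The remaining times.* Suppose that $[t-K,t]\subset[0,T]$ misses $A$. Let $\theta$ attain $U(t-K)$, and put $\theta':=1-e^{-1}+e^{-1}\theta\in[\frac12,1]$. Variation of constants on $[t-K,t]$ gives

$$\|w(t)-K\theta'f(t)\|\le U(t-K)+(1+KL)\int_{t-K}^t\|\dot{\bar x}\| .$$

The left side is at least $K\theta'\chi(\bar x(t))\ge K\epsilon/2$. By (12) and (13), the integral of the right side over all such $t$ is at most $4K\epsilon B$. These times therefore have measure at most $8B$. Together with Step 3, this gives $T-K\le24B$. ∎

For the matching lower bound, let $a>\epsilon$ and $D:=\Delta/a$. Take

$$\mathcal C:=\{p\in R\mathbb B:p_1\le D\},\qquad\Phi(p):=-\tfrac L2\|p\|^2-ap_1,\qquad x(0):=(0,R),$$

with $R$ so large that $a\sqrt{1-D^2/R^2}>\epsilon$. The gap is $\Delta$. Until the time $T$ at which $\bar x_1=D$, the solution is $x=r(\cos\theta,\sin\theta)$, where

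$$\dot r=LR+a\cos\theta-(r-R)/K,\qquad r\dot\theta=-a\sin\theta .$$

On $[0,T)$ we have $\chi(\bar x)\ge a\sin\theta>\epsilon$ and $r\ge R\big(1+KL(1-e^{-t/K})\big)$. By convexity in $e^{-t/K}$,

$$\dot{\bar x}_1\le\frac a{1+KL(1-e^{-t/K})}\le\frac a{1+KL}+ae^{-t/K}.$$

Integration gives $T\ge(1+KL)(\Delta/a^2-K)$. Letting $a\downarrow\epsilon$ proves $\underline R_2\ge1+KL$.

### C. Dimension Three

We let the state wind around a thin cylinder. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Fix $L'\in(0,L)$ and $\Omega>0$, and put

$$S:=\frac{L'}{\Omega\sqrt{K^{-2}+\Omega^2}},\qquad\epsilon_0^2:=1+\Omega^2S^2=1+\frac{K^2L'^2}{1+K^2\Omega^2}.$$

For $\rho\ge0$ and $t\in\mathbb R$, define

$$f_\rho(t):=\Big(S\sigma'(t)+\tfrac SK\sigma(t)+i\Omega\big(\rho+S\sigma(t)\big)\Big)e^{i\Omega t}.$$

Then $|\dot f_0|=L'$ for $t\ge1$.

Choose a smooth $y:\mathbb R\to\mathbb R$ with $y(0)=0$ as follows. For $t\le1$, the speed $\dot y$ is a constant larger than $\epsilon_0$ and $\max|\dot f_0|/L'$. It then decreases to $1$ in finite time, with $|\ddot y|\le(L-L')/2$, and stays there. Given $T$, let $\mathcal C:=[0,y(T)]\times\rho\mathbb B$ and define the smooth cost

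$$\Phi(y(t),z):=-\int_0^t\dot y^2\,ds+\rho\int_0^t\langle\dot f_\rho(s),e^{i\Omega s}\rangle\,ds-\langle f_\rho(t),z\rangle .$$

At $(y(t),\rho e^{i\Omega t})$ we have $-\nabla\Phi=(\dot y,f_\rho)$. Hence $x(t)=\big(y(t),(\rho+S\sigma(t))e^{i\Omega t}\big)$ solves (1) on $[0,T]$, and $x(0)\in\mathcal C$. For $\rho>0$ and $t<T$, the tangent cone contains $(1,0)$ and $(0,ie^{i\Omega t})$. Thus

$$\chi(\bar x)^2\ge\dot y^2+\Omega^2(\rho+S\sigma)^2>\epsilon_0^2 .$$

For $\rho=0$ and $z=0$, the Hessian of $\Phi$ has norm at most $(|\ddot y|+|\dot f_0|)/\dot y\le(L+L')/2$. By continuity, we can choose $\rho>0$ so small that $\nabla\Phi$ is $L$-Lipschitz on $\mathcal C$ and the gap is at most $1+\int_0^T\dot y^2\le T+c_0$. Here $c_0$ does not depend on $T$.

Now replace $(\mathcal C,\Phi)$ by $(\kappa\mathcal C,\kappa^2\Phi(\cdot/\kappa))$. This multiplies solutions and residuals by $\kappa$ and the gap by $\kappa^2$, and it preserves $L$. Taking $\kappa=\epsilon/\epsilon_0$ and $T=\Delta/\kappa^2-c_0$ shows that $\underline R_3\ge\epsilon_0^2$. Letting $\Omega\to0$ and $L'\to L$ completes the proof of Theorem 2. ∎

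### D. Hölder and Continuous Gradients

Both remaining examples use a box $[0,D]\times[0,1]^2$ and a cost

$$\Phi(y,z_+,z_-):=\phi(y)+\sum_\pm\int_y^{y+z_\pm}\lambda_\pm(s)\,ds .$$

This cost is $C^1$ if $\phi'$ and $\lambda_\pm$ are continuous, and $\nabla\Phi(y,0)=(\phi',\lambda_+,\lambda_-)(y)$. Given an increasing $y(t)$ with $y(0)=0$, and $u_\pm(t)\ge0$ with $u_\pm(0)=0$, we set

$$\phi'(y(t)):=-\dot y(t),\qquad\lambda_\pm(y(t)):=\dot u_\pm(t)+u_\pm(t)/K .$$

Lemma 4 then provides a solution. As long as $y<D$, it satisfies

$$\chi(\bar x)\ge\max\{\dot y,-\lambda_+(y),-\lambda_-(y)\}.\tag{14}$$

*Lower bound in Theorem 3(a).* For $v,T>0$ and $t\in\mathbb R$, take

$$\dot y:=v+2\epsilon\big(1-\sigma(t/K-1)\big),\qquad u_\pm:=2K\epsilon\,\beta_\pm(t/K),\qquad D:=y(T).$$

Then $\dot y>\epsilon$ on $[0,K]$ and $\lambda_\pm(y(t))=2\epsilon\,b_\pm(t/K)$. By (5) and (14), $T_\epsilon\ge T$.

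Since $\dot y\ge v$, the functions $\phi'$ and $\lambda_\pm$ have oscillation $O(\epsilon)$ and Lipschitz constant $O(\epsilon/(Kv))$, with absolute constants. Hence $\nabla\Phi$ is $\nu$-Hölder with constant $c_1\epsilon(Kv)^{-\nu}$ for an absolute $c_1$. This constant equals $L$ for $v:=K^{-1}(c_1\epsilon/L)^{1/\nu}$.

The gap is at most $\int_0^T\dot y^2+O(\epsilon)=v^2T+o(1)$ as $\epsilon\to0$, uniformly in $T$. For small $\epsilon$ we may therefore take $T=\Delta/(2v^2)$, which is the stated bound.

*Theorem 3(b).* Extend $r$ by $r(0)$ to negative times, and let $a(t):=\int_0^1r(t-s)\sigma'(s)\,ds$. Then $a$ is smooth and non-increasing, $a\ge r$, and both $a$ and $\dot a$ tend to zero. Take

$$D:=eKr(0),\qquad y(t):=D(1-e^{-t/K}),\qquad u_\pm(t):=Ka(t)\,\beta_\pm(t/K).$$

This corresponds to $\phi(y)=(D-y)^2/(2K)$ and

$$\lambda_\pm(y(t))=a(t)\,b_\pm(t/K)+K\dot a(t)\,\beta_\pm(t/K)\le a(t)\,b_\pm(t/K).$$

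Extended by zero outside $[0,D)$, the functions $\lambda_\pm$ are continuous. They are smooth except at $D$.

On $[0,K]$ we have $\dot y\ge r(0)$. For $t\ge K$, (5) gives $\min_\pm\lambda_\pm(y(t))\le-a(t)$. By (14), $\chi(\bar x(t))\ge r(t)$ for all $t$. The vector field is Lipschitz near each point of the trajectory, so the solution is unique. ∎

**Remark 2.** The constant $1+K^2L^2$ in Theorem 2 is obtained on thin cylinders and depends on our choice of residual. The order does not require curved sets. The first example of Section VI-D also works for $\nu=1$, where it gives a slowdown of at least $K^2L^2/(2c_1^2)$ on boxes in $\mathbb R^3$.

## VII. Conclusions

Among bounded schedules, the convergence theorem of [1] for convex sets extends exactly to the persistently exciting ones. The existence of a critical limit point is guaranteed exactly when $\int_1^\infty m^{-2}=\infty$. At constant gain, the theorem admits no rate for general $C^1$ costs. For Lipschitz gradients, the worst-case high-accuracy slowdown is linear in $KL$ in the plane and quadratic from dimension three on.

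We do not know the smallest dimension in which the example of Theorem 1(b) exists, nor whether its threshold moves for smoother costs. The exact constants in Theorem 2 are also open.

## References

[1] A. Hauswirth, F. Dörfler, and A. Teel, "On the differentiability of projected trajectories and the robust convergence of non-convex anti-windup gradient flows," arXiv:2003.02551, 2020.

[2] A. Hauswirth, F. Dörfler, and A. Teel, "Anti-windup approximations of oblique projected dynamics for feedback-based optimization," arXiv:2003.00478, 2020.

[3] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "Follow the regularized leader does not converge in constrained optimization," arXiv:2610.35004, 2026.

[4] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. Springer, 1982.

[5] W. Ouyang and A. Milzarek, "A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization," arXiv:2106.09340, 2021.

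[6] J. Qiu, L. Jiang, and A. Milzarek, "A normal map-based proximal stochastic gradient method: Convergence and identification properties," arXiv:2305.05828, 2023.

[7] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
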